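# An asymptotic co-area formula for vectorial and higher-order phase transitions

Claude

*Autonomous unpublished manuscript*

*Une formule de la co-aire asymptotique pour les transitions de phase vectorielles ou d'ordre supérieur*

**Keywords:** Convexification; Co-area formula; Surface tension; Quantitative homogenization; Vectorial problems

**Abstract.** We prove an approximate co-area formula for local energies that are comparable, on cubes of unit size, to a power of the distance from finitely many wells. The unknown may be vector-valued and the energy may be of any order. No convexity or maximum principle is assumed. For two wells, we deduce that the cell formula for the surface tension, on a cube of side $R$ in $\mathbb R^N$, has error $O(R^{-1/2})$ in periodic media. This exponent is optimal in the class when $N\ge3$. In random media generated locally by independent variables, the error of the mean is $O(R^{-(N-1)/(2N)}(\log R)^{1/(2N)})$. For more than two wells, an algebraic rate holds exactly when the surface tension is Hölder continuous at zero with respect to a volume penalty on the other phases.

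**Résumé.** Nous établissons une formule de la co-aire approchée pour des énergies locales coercives à un nombre fini de puits. Pour deux puits, la formule de cellule de la tension de surface converge à la vitesse $R^{-1/2}$ en milieu périodique, ce qui est optimal en dimension $N\ge3$. Sa moyenne converge à une vitesse algébrique dans les milieux engendrés localement par des variables indépendantes.

## 1. Introduction

Convex duality reaches non-convex variational problems through the co-area formula. A scalar function is replaced by the indicator of its subgraph, and a mixture of such indicators can be sorted into level sets without any increase of the mean energy. Bouchitté and Phan [1] built a general convexification procedure around this fact, and used it to identify the surface tension of scalar Cahn–Hilliard models. They asked what could be done for vector-valued functions and for second-order energies [1, Sections 5.1 and 5.2].

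Exact extensions meet real obstacles. For vector-valued maps the local convex lifting differs from the convex envelope [2] and may have a duality gap [3]. A gap has also been found for the planar Mumford–Shah lifting [4].

The absence of a co-area formula is felt in the most basic quantitative question on phase transitions. For anisotropic vectorial models [5], second-order models [6], heterogeneous media [7–10] and partitions [11], the surface tension $h$ is the limit of minima $h_R$ on cubes of side $R\to\infty$. Subadditivity gives $h\le h_R+C/R$. A reverse inequality has to exclude that some microstructure, much larger than $R$, does significantly better than anything visible at scale $R$.

The known tools use additional structure. Plane-like minimizers [12,13] rely on the scalar maximum principle. The theory of Armstrong and Smart [14] requires uniform convexity. Alexander's method [15] applies to paths, hence to planar interfaces. For random partitions, Bach and Ruf [16] estimate the fluctuations of the cell formula and leave open the error of its mean. We know of no general rate for vectorial or higher-order models in dimension $N\ge3$, even in a homogeneous medium.

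Our aim is to show that, for phase transition energies, the co-area formula survives asymptotically. Two interfaces that cross can be cut and reconnected, whatever their internal structure, at a cost carried by their intersection. Sorting many interfaces exactly creates too many cuts. We sort them approximately instead, with a randomized scheme borrowed from the computation of quantiles in data streams [17,18].

Section 2 gives the assumptions, namely locality and two-sided bounds in terms of the distance to the wells, and states the main estimate. For two wells it reads $|h_R-h|\le CR^{-1/2}$ in periodic media. In media generated locally by independent variables the exponent becomes $(N-1)/(2N)$, up to a logarithm. With more wells there is one additional term, which measures wetting. The co-area formula is proved in Section 3 and applied in Section 4. In Section 5 we show that $R^{-1/2}$ is attained in every dimension $N\ge3$ by a homogeneous first-order energy with values in $\mathbb R^2$. Open problems are collected in Section 6.

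## 2. General framework

Let $N\ge2$. Points of $\mathbb Z^N$ are called sites. We write $\|\cdot\|$ for the sup norm and set
$$B(k,\rho)=\{l\in\mathbb Z^N:\|l-k\|\le\rho\},\qquad K_k=k+(-1,1)^N .$$
Two sites are adjacent if $\|k-l\|\le1$.

We fix distinct wells $\alpha_0,\dots,\alpha_{M-1}\in\mathbb R^m$, with $M\ge2$. The space of *states*, and the distance $d_k^a(u)$ from a state $u$ to $\alpha_a$ near $k$, are given by one of the following choices.

* *Phase fields:* $u\in W^{q,p}_{\rm loc}(\mathbb R^N;\mathbb R^m)$, with $q\ge1$ an integer and $1\le p<\infty$, and $d^a_k(u)=\|u-\alpha_a\|^p_{W^{q,p}(K_k)}$.
* *Partitions:* $u\in BV_{\rm loc}(\mathbb R^N;\{\alpha_0,\dots,\alpha_{M-1}\})$, and $d^a_k(u)=\|u-\alpha_a\|_{BV(K_k)}$.
* *Spins:* $u$ is constant on each cube $k+[-\frac12,\frac12)^N$, with values in a fixed finite set containing the wells, and $d^a_k(u)=\|u-\alpha_a\|_{L^1(K_k)}$.

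Let $e_k(u)=\min_a d_k^a(u)$. The *label* $a_k(u)$ is the smallest minimizing index. Since adjacent cubes overlap, there are $c_0,C>0$ such that
$$d_k^a(u)+d_l^{a'}(u)\ge2c_0\quad(a\ne a',\ \|k-l\|\le1),\qquad d_k^a(u)\le C(1+e_k(u)).\tag{1}$$

For phase fields, fix a non-negative tensor product $\varphi\in C_c^\infty(K_0)$ whose integer translates sum to $1$. In the other two cases, let $\varphi$ be the indicator of $[-\frac12,\frac12)^N$. Given a state $u_l$ for each site $l$, their *patching* is the state $u=\sum_l\varphi(\cdot-l)u_l$. On $K_k$ it involves only the $u_l$ with $l\in B(k,1)$. The Leibniz rule, or the trace inequality in the case of partitions, gives
$$d_k^a(u)\le C\sum_{l\in B(k,1)}d_k^a(u_l).\tag{2}$$

The energy is a sum of terms $F_k(\omega,u)$, on which we make two assumptions.

**(H1)** $F_k(\omega,u)$ depends on $u$ only through its restriction to $K_k$, and $\Lambda^{-1}e_k(u)\le F_k(\omega,u)\le\Lambda e_k(u)$.

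**(H2)** The variables $(\omega_l)_{l\in\mathbb Z^N}$ are independent and identically distributed in a Polish space. One has $F_k(\omega,u)=F_0(\tau_k\omega,u(\cdot+k))$, where $\tau_k$ is the shift. The function $F_0$ is Borel and involves only the $\omega_l$ with $\|l\|\le\Lambda$.

We call the medium *periodic* if $F_0$ does not depend on $\omega$. All infima below are universally measurable in $\omega$, by the projection theorem. Constants $c,C$ depend only on $N$, $\Lambda$, the wells, the state space and $\varphi$. An $\eta$-minimizer is a competitor whose energy is within $\eta$ of the infimum.

*Examples.* Consider $\int f(\omega,x,u,\nabla u,\dots,\nabla^qu)\,dx$. Write $W(u)=\min_a|u-\alpha_a|^p$ and assume only that
$$c\,\big(W(u)+|\nabla^qu|^p\big)\le f\le C\Big(W(u)+\sum_{j=1}^q|\nabla^ju|^p\Big).$$
We define $F_k$ by sharing the energy at $x$ equally among the cubes $K_k$ that contain $x$. To check the lower bound in (H1), use Poincaré's inequality to reduce to a polynomial of degree less than $q$. One well is nearest to it on a fraction at least $1/M$ of $K_k$, and the $L^p$ norms on such sets are uniformly equivalent on these polynomials.

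The energies $\int_{S_u}g(\omega,x,u^+,u^-,\nu_u)\,d\mathcal H^{N-1}$ with $c\le g\le C$ satisfy (H1) as well, by the relative isoperimetric inequality.

We study the interface between $\alpha_0$ and $\alpha_1$. A site with label at least $2$ is called *foreign*. For $0\le\kappa\le1$ we set
$$F_k^\kappa=F_k+\kappa\,\mathbf 1_{\{a_k(u)\ge2\}} .$$
Thus $F^\kappa_k=F_k$ when $M=2$. By (1),
$$\Lambda^{-1}e_k\le F_k^\kappa\le C\,d_k^a\qquad\text{for }a\in\{0,1\}.\tag{3}$$

Fix a unit vector $\nu$ and an open unit cube $Q$, centered at $0$, with two faces normal to $\nu$. Let $Q_R=RQ$. Let $u_\nu$ be the patching of $\alpha_1$ at the sites with $l\cdot\nu>0$ and $\alpha_0$ at the others. The cell formula is
$$T_R^\kappa(\omega)=\inf\Big\{\sum_{k:\,K_k\cap Q_R\ne\emptyset}F_k^\kappa(\omega,u)\ :\ u=u_\nu\text{ outside }Q_R\Big\},\qquad h_R^\kappa=R^{1-N}\,\mathbb E\,T_R^\kappa .\tag{4}$$
For $R\ge2$ we have $T_R^\kappa\le CR^{N-1}$. In the examples, $T_R^0$ differs by $O(R^{N-2})$ from the infimum of the integral over $\overline{Q_R}$. The following fact is classical.

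**Lemma 2.1.** *The limit $h^\kappa=\lim_{R\to\infty}h_R^\kappa$ exists, and $h^\kappa\le h_R^\kappa+C/R$ for $R\ge2$.*

**Proof.** We may assume that $R$ is large and that $L$ is much larger. Take a grid of mesh $R+C$ in $\nu^\perp$, aligned with $Q$. Keep the points of $Q_L$ at distance at least $2R$ from $\partial Q_L$, and round them to sites $z_i$. Patch a $1$-minimizer of the problem translated by $z_i$, used at the sites within distance $3\sqrt N$ of $z_i+Q_R$, with $u_\nu$ elsewhere.

A cube $K_k$ that meets no $z_i+Q_R$ has bounded energy, and has zero energy unless $|k\cdot\nu|\le C$. Hence $h_L^\kappa\le h_R^\kappa+C/R+CR/L$, which gives both assertions. $\square$

We write $h_R=h_R^0$, and $h=h^0$ is the surface tension. Our main estimate is the following.

**Theorem 2.2.** *Assume (H1) and (H2). Let $r=1$ if the medium is periodic, and $r=\lceil(R\log R)^{1/N}\rceil$ otherwise. For every $\nu$, every $R\ge2$ and every $\kappa\in(0,1]$,*
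$$-\frac CR\ \le\ h_R-h\ \le\ C\sqrt{\frac rR}+2\,(h^\kappa-h)+\frac C{\kappa R}.\tag{5}$$
*In particular, for two wells,*
$$|h_R-h|\le\begin{cases}C\,R^{-1/2}&\text{in periodic media},\\[2pt] C\,R^{-\frac{N-1}{2N}}(\log R)^{\frac1{2N}}&\text{in random media}.\end{cases}\tag{6}$$

The derivative of $h^\kappa$ in $\kappa$ represents the mean thickness of the layer of foreign phases. Condition (i) below therefore expresses partial wetting.

**Corollary 2.3.** *Assume (H1) and (H2), with any number of wells, and fix $\nu$.*

*(i) If $h^\kappa-h\le A\kappa$ for all $\kappa\in(0,1]$, then (6) holds with $C(1+A)$ in place of $C$.*

*(ii) One has $h_R-h=O(R^{-\gamma})$ for some $\gamma>0$ if and only if $h^\kappa-h=O(\kappa^{\gamma'})$ as $\kappa\to0$ for some $\gamma'>0$.*

**Proof.** Taking $\kappa=R^{-1/2}$ in (5) gives (i) and the "if" part of (ii). Conversely, $h_R^\kappa\le h_R+C\kappa R$. Lemma 2.1 then yields $h^\kappa-h\le h_R-h+C\kappa R+C/R$, and we take $R=2\kappa^{-1/2}$. $\square$

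We will also need a standard local bound.

**Lemma 2.4.** *Let $I$ be a finite set of sites, and let $u_0$ satisfy $e_k(u_0)\le C$ on $I$. Let $u$ be a $1$-minimizer of $\sum_{k\in I}F_k^\kappa$ among the states equal to $u_0$ on a given Borel set. Then $e_k(u)\le C$ on $I$.*

**Proof.** Let $E(t)=\sum_{l\in I\cap B(k,t)}e_l(u)$. Compare $u$ with the patching of $u_0$ on $B(k,t+1)$ and $u$ elsewhere. By (1)–(3),
$$E(t)\le C\big(E(t+2)-E(t)\big)+C(t+1)^N .$$
Thus $E(t)\le\theta E(t+2)+(t+1)^N$ with $\theta<1$. Since $E$ is bounded, iteration gives $E(0)\le C$. $\square$

## 3. An asymptotic co-area formula

Fix a finite set $I$ of sites, and let $I^\circ=\{k:B(k,1)\subset I\}$. For a state $u$ and $k\in I$, set
$$\chi_k(u)=\mathbf 1_{\{a_k(u)=1\}},\qquad w_k(u)=\max_{l\in I}\,2^{-\|k-l\|}\min\{1,e_l(u)/c_0\}.$$
Let $\hat w_k(u)=1$ if $k$ is foreign, and $\hat w_k(u)=w_k(u)$ otherwise. These weights locate the interface together with its tails. For adjacent $k,l\in I$, the definition and (1) give
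$$w_l\le2w_k,\qquad\text{and}\qquad a_k\ne a_l\ \Longrightarrow\ w_k,w_l\ge\tfrac12 .\tag{7}$$

We denote by $\operatorname{av}$ the average over a finite set. The symbols $\mathbf P,\mathbf E$ refer to auxiliary randomness, unrelated to $\omega$.

**Theorem 3.1.** *Assume (H1). Let $(u_y)_{y\in Y}$ be finitely many states with $e_k(u_y)\le C$ on $I$, and put $v(k)=\operatorname{av}_y\chi_k(u_y)$. Let $b$ be a power of $2$. There is a random pair $(s,u)$, with $s$ uniform in $(0,1)$ and $u$ a state, such that for every $k\in I^\circ$*
$$\mathbf E\,F_k^\kappa(u)\le\operatorname{av}_yF_k^\kappa(u_y)+C\,b\,\operatorname{av}_{y,y'}\min\{w_k(u_y),\hat w_k(u_{y'})\},\tag{8}$$
$$\mathbf E\,d_k^{\,\mathbf 1_{\{v(k)>s\}}}(u)\le\frac Cb+C\operatorname{av}_y\hat w_k(u_y).\tag{9}$$

By (9), the state $u$ represents the level set $\{v>s\}$. Without its last term, (8) would be the inequality that drives the scalar theory of [1]. The point is that this term is quadratic in the density of interfaces. If the density is $1/R$, the two relative errors are $b/R$ and $1/b$.

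The proof rests on the next lemma. Its construction adapts the randomized merging of quantile summaries [17], with capacities varying geometrically as in [18]. Property (iii) is what controls the number of cuts. For a set function $\Gamma$ and $i\notin A$, write $\partial_i\Gamma(A)=\Gamma(A\cup\{i\})-\Gamma(A)$.

**Lemma 3.2.** *Let $b$ be a power of $2$ and $n=b^3$. There are a uniform variable $s\in(0,1)$ and a random non-decreasing function $\Gamma$ from the subsets of $\{1,\dots,n\}$ onto $\{0,1\}$ with the following properties.*

*(i) $\mathbf E\,\partial_i\Gamma(A)=1/n$ whenever $i\notin A$.*

*(ii) $\mathbf P\big(\Gamma(A)\ne\mathbf 1_{\{v>s\}}\big)\le1/b+|v-\#A/n|$ for every $A$ and every $v\in[0,1]$.*

*(iii) There are numbers $c_{ii'}\ge0$, with $\sum_{i'\ne i}c_{ii'}\le14b/n$, such that*
$$\mathbf E\,|\partial_i\Gamma(A)-\partial_i\Gamma(A')|\le\sum_{i'\in A\triangle A'}c_{ii'}\qquad\text{whenever }i\notin A\cup A' .$$

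**Proof.** Regard $1,\dots,n$ as the leaves of the complete tree of height $\log_2b$ in which each inner node has eight children. Give the inner nodes independent variables $\theta_x$, uniform in $\{0,1,2,3\}$. For a leaf $x$ put $S_x(A)=\mathbf 1_A(x)$, and for an inner node put
$$S_x(A)=\Big\lfloor\frac14\Big(\theta_x+\sum_{x'\text{ child of }x}S_{x'}(A)\Big)\Big\rfloor .$$
Let $S$ be the value at the root. It is non-decreasing in $A$, vanishes on the empty set and equals $b$ on the full set. With $s$ independent of the $\theta_x$, define $\Gamma(A)=\mathbf 1_{\{S(A)>bs\}}$.

Adding $i$ to $A$ creates a unit increment at the leaf $i$. Each ancestor transmits this increment with probability $1/4$, and an increment at the root changes $\Gamma$ with probability $1/b$. The product of these probabilities is $b^{-2}b^{-1}=1/n$. This proves (i), even conditionally on all the $\theta_x$ for which $x$ is not an ancestor of $i$.

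For an integer $z$, the variable $\lfloor(z+\theta_x)/4\rfloor$ has mean $z/4$ and variance at most $1/4$. Hence $\mathbf ES(A)=b\,\#A/n$. The largest variance $V_j$ at height $j$ satisfies $V_j\le\frac8{16}V_{j-1}+\frac14$, so $V_j\le\frac12$. The probability in (ii) equals $\mathbf E|S(A)/b-v|$, and (ii) follows.

It suffices to prove (iii) for $A'=A\cup\{i'\}$. Let $x$ be the root of the largest subtree that contains $i'$ but not $i$, and let $j$ be its height. The two derivatives agree unless $S_x(A')\ne S_x(A)$. This event has probability $4^{-j}$ and involves no ancestor of $i$. By the conditional form of (i), we may take $c_{ii'}=2\cdot4^{-j}/n$. For each $j<\log_2b$ there are $7\cdot8^j$ such indices $i'$, which gives the bound on the sum. $\square$

**Proof of Theorem 3.1.** Draw $u_1,\dots,u_n$ independently and uniformly from the family, and independently of $(s,\Gamma)$. We argue conditionally on this sample until the last step.

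For $k\in I$ define a scalar order parameter by
$$\psi_i(k)=\begin{cases}w_k(u_i)&\text{if }a_k(u_i)=0,\\ 2&\text{if }a_k(u_i)\ge2,\\ 4-w_k(u_i)&\text{if }a_k(u_i)=1.\end{cases}$$
At each site, list the indices by decreasing $\psi_i(k)$, breaking ties by the index. Let $A_i(k)$ be the set of indices listed before $i$. Exactly one index $i=i(k)$ satisfies $\partial_i\Gamma(A_i(k))=1$, and it is uniformly distributed by Lemma 3.2(i). An initial segment $A$ of the list contains $i(k)$ if and only if $\Gamma(A)=1$.

We let $u$ be the patching of the states $u_{i(k)}$, with $i(k)=1$ outside $I$. Fix $k\in I^\circ$.

*Step 1: the selected states are compatible.* Put $t=\hat w_k(u_{i(k)})$ and $a=\chi_k(u_{i(k)})$. We claim that
$$d_k^a(u)\le Ct.\tag{10}$$
By (1) and (2), all the distances $d_k^{a'}(u)$ are bounded. So we may assume $t<1/8$, and then $a$ is the label of $u_{i(k)}$ at $k$.

Suppose $a=0$, and let $l$ be adjacent to $k$. By (7),
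$$\{i:\psi_i(l)>2t\}\subset\{i:\psi_i(k)>t\}.$$
The function $\Gamma$ vanishes on the larger set, hence on the smaller one. Therefore $\psi_{i(l)}(l)\le2t$. Using (7) again, $u_{i(l)}$ has label $0$ at $k$ and $w_k(u_{i(l)})\le4t$. Thus $d_k^0(u_{i(l)})\le4c_0t$, and (2) gives (10).

If $a=1$, we argue in the same way from the inclusion $\{i:\psi_i(k)\ge4-t\}\subset\{i:\psi_i(l)\ge4-2t\}$.

*Step 2: a change of order requires an overlap.* Suppose that $i$ and $i'$ are listed in different orders at $k$ and at an adjacent site $l$. We claim that
$$\hat w_k(u_i)\le4\,O_{ii'},\qquad O_{ii'}:=\min\{w_k(u_i),\hat w_k(u_{i'})\}+\min\{w_k(u_{i'}),\hat w_k(u_i)\}.\tag{11}$$

Assume first that one of the two states changes label between $k$ and $l$. That state has $w_k\ge\frac12$, and its parameter $\psi$ lies in $[\frac12,\frac72]$ at both sites. The other state has $\hat w_k\ge\frac14$, since otherwise its parameter would stay on one side of this interval. Hence $O_{ii'}\ge\frac14$.

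If neither state changes label, the order can change only if both have the same label in $\{0,1\}$. Then $w(u_i)\le w(u_{i'})$ at one of the two sites, so $w_k(u_i)\le4w_k(u_{i'})$ by (7). This proves (11).

*Step 3: conclusion.* If $i(l)=i(k)$ for all $l\in B(k,1)$, then $u=u_{i(k)}$ on $K_k$. Otherwise we use (3) and (10). In both cases,
$$F_k^\kappa(u)\le F_k^\kappa(u_{i(k)})+C\sum_{l\in B(k,1)}\sum_i\hat w_k(u_i)\,\mathbf 1_{\{i(k)=i\ne i(l)\}} .$$
The last indicator is at most $|\partial_i\Gamma(A_i(k))-\partial_i\Gamma(A_i(l))|$. By Lemma 3.2 and (11), the conditional expectation of $F_k^\kappa(u)$ is at most
$$\frac1n\sum_iF_k^\kappa(u_i)+C\sum_{i\ne i'}c_{ii'}O_{ii'} .$$
Averaging over the sample gives (8).

Finally, $a=\Gamma(A)$ with $A=\{i:\chi_k(u_i)=1\}$, and $\mathbf E|v(k)-\#A/n|\le n^{-1/2}\le1/b$. By Lemma 3.2(ii), $a$ differs from $\mathbf 1_{\{v(k)>s\}}$ with probability at most $2/b$. Together with (10), this gives (9). $\square$

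## 4. Application to the cell formula

In this section $R$ is large and $\kappa\in(0,1]$. We will cut a minimizer at scale $R^2$ into pieces of size $R$. The average of these pieces is nearly affine, so its level sets are nearly flat.

### 4.1. Families with an affine average

We take
$$I=\{k\in\mathbb Z^N\cap Q_{R-4\sqrt N}:\ |k\cdot\nu|<R/8\},$$
and let $z(t)$ be a site nearest to $t\nu$. If $|t|\le R/8$ and $k\in I$, then $K_k\subset z(t)+Q_R$.

**Proposition 4.1.** *Let $1/R\le\delta\le1$, $R/8\le H\le CR$ and $v_0\in\mathbb R$. Let $(u_y)$ be as in Theorem 3.1, and assume that*
$$\Big|v(k)-v_0-\frac{k\cdot\nu}H\Big|+\operatorname{av}_y\hat w_k(u_y)\le C\delta\qquad(k\in I),\tag{12}$$
$$\sum_{k\in I}\operatorname{av}_{y,y'}\min\{w_k(u_y),\hat w_k(u_{y'})\}\le C\delta R^{N-1}.\tag{13}$$
*Then, for every $\omega$,*
$$\int_{-R/8}^{R/8}T_R^\kappa(\tau_{z(t)}\omega)\,dt\le H\operatorname{av}_y\sum_{k\in I}F_k^\kappa(\omega,u_y)+C\sqrt\delta\,R^N .\tag{14}$$

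**Proof.** Apply Theorem 3.1 with $\delta^{-1/2}\le b<2\delta^{-1/2}$, and put $t=H(s-v_0)$. This variable is uniform on an interval of length $H$. Since $0\le v\le1$, (12) shows that the interval contains every $t$ with $|t|\le R/8-C\delta R$.

For such $t$, patch $u$ at the sites $l$ with $B(l,2)\subset I$, and $u_\nu(\cdot-z(t))$ elsewhere. This is a competitor for the problem translated by $z(t)$. Let $\partial I$ be the set of $k\in I^\circ$ with $B(k,3)\not\subset I$. It has at most $CR^{N-1}$ elements.

Only $O(R^{N-2})$ sites of the translated problem lie near the plane $x\cdot\nu=t$ without satisfying $B(k,3)\subset I$. Hence, by (2) and (3),
$$T_R^\kappa(\tau_{z(t)}\omega)\le\sum_{k\in I^\circ}F_k^\kappa(\omega,u)+C\sum_{k\in\partial I}d_k^{\,\mathbf 1_{\{k\cdot\nu>t\}}}(u)+CR^{N-2}.$$
By (12), the indicators of $\{k\cdot\nu>t\}$ and $\{v(k)>s\}$ differ with probability at most $C\delta$. By (8), (9), (12) and (13), the expectation of the right-hand side is at most
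$$\operatorname{av}_y\sum_{k\in I}F_k^\kappa(\omega,u_y)+C\Big(b\delta+\frac1b+\delta\Big)R^{N-1}.$$
We multiply by $H$. The omitted values of $t$ contribute at most $C\delta R^N$ to the integral in (14). $\square$

### 4.2. Translates of a large minimizer

Put $L=R^2$ and fix a medium $\omega^0$. Let $U$ be an $\eta$-minimizer of $T_L^\kappa(\omega^0)$, with $\eta=\kappa e^{-L}$. By Lemma 2.4, $e_k(U)\le C$ at every site. Set
$$\ell=\frac{T_L^\kappa(\omega^0)-T_L^0(\omega^0)}{\kappa L^{N-1}}\ge0 .$$
Since $U$ is also a competitor for $T_L^0$, it has at most $(\ell+C)L^{N-1}$ foreign sites within distance $CL$ of the origin. Its energy in that region is at most $CL^{N-1}$.

Call a site $k$ *$\rho$-regular* if $\sum_{l\in B(k,\rho)}e_l(U)\le c_1\rho^{N-1}$ and fewer than half of the sites of $B(k,\rho)$ are foreign. The small constant $c_1$ is fixed in the next lemma, a variant of the density estimate of Caffarelli and Córdoba [19].

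**Lemma 4.2.** *There are $c_1,\rho_0>0$ with the following property. If $\rho_0\le\rho\le L$ and $k$ is $\rho$-regular, then for some $a\in\{0,1\}$ all sites of $B(k,\rho/4)$ have label $a$, and*
$$\sum_{l\in B(k,\rho/4)}d_l^a(U)\le Ce^{-c\rho}.$$

**Proof.** Let $a$ be the most frequent label in $B(k,\rho)$. Put
$$E(t)=\sum_{l\in B(k,t)}e_l(U),\qquad G(t)=\sum_{l\in B(k,t)}d_l^a(U).$$
By (1), at most $CE(t)$ adjacent pairs in $B(k,t)$ have different labels. By the discrete relative isoperimetric inequality, at most $Cc_1\rho^N$ sites of $B(k,\rho)$ have a label other than $a$.

For $c_1$ small, it follows that $a\in\{0,1\}$ and that $a$ has a majority in each $B(k,t)$ with $\rho/4\le t\le\rho$. The same inequality gives, for these $t$,
$$G(t)\le E(t)+CE(t)^{N/(N-1)}\le Cc_1\rho^N .$$

For $t\le\rho/2$, patch $\alpha_a$ on $B(k,t+1)$ with $U$ elsewhere. We check that this preserves the boundary condition. Otherwise some $l\in B(k,t+1)$ has $K_l\not\subset Q_L$ and $u_\nu\not\equiv\alpha_a$ on $K_l$. Then $l$ is at bounded distance from two half-spaces: one that is exterior to a face of $Q_L$, and the side of $\nu^\perp$ that carries $\alpha_{1-a}$. These half-spaces are orthogonal or nested. So $B(l,\rho/4)$ contains at least $c\rho^N$ sites with label $1-a$, which is impossible for $c_1$ small.

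Comparing energies by means of (2) and (3), we get $E(t)\le C(G(t+2)-G(t)+\eta)$. Thus, for integers $t\in[\rho/4,\rho/2]$,
$$\min\{G(t),G(t)^{1-1/N}\}\le C\big(G(t+2)-G(t)+\eta\big).$$
If $G(t)\ge1$, this implies $G(t+2)^{1/N}\ge G(t)^{1/N}+c$. Since $G\le Cc_1\rho^N$, we must have $G(\lfloor3\rho/8\rfloor)<1$ when $c_1$ is small.

Below that radius the inequality gives $G(t)\le\theta G(t+2)+\eta$ with $\theta<1$. Iteration yields the exponential bound, because $\eta\le e^{-\rho}$. The assertion on the labels follows from (1) when $\rho_0$ is large. $\square$

For $1\le\rho\le L$, Markov's inequality gives
$$\#\{k\in\mathbb Z^N\cap Q_{2L}:\ k\text{ is not }\rho\text{-regular}\}\le C(\rho+\ell)L^{N-1}.\tag{15}$$
Set $\delta=(r+\ell)/R$. The goal of Sections 4.3 and 4.4 is the inequality
$$h_R^\kappa\le L^{1-N}T_L^\kappa(\omega^0)+C\sqrt\delta .\tag{16}$$
It is trivial if $\delta>1$, so we assume $\delta\le1$.

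Let $P=\mathbb Z^N\cap Q_{L+C_1R}$, with $C_1$ a large constant. Let $Y$ be the set of sites of $P$ that are not $4\sqrt NR$-regular, and put $H=L^{1-N}\#Y$. By (15), $H\le CR$.

If $y\in P\setminus Y$, the label of $U$ is constant on $y+I$, by Lemma 4.2. Therefore, for $k\in I$,
$$\sum_{y\in Y}\big(\chi_{y+k}(U)-\chi_y(U)\big)=\sum_{y\in P}\big(\chi_{y+k}(U)-\chi_y(U)\big)=(k\cdot\nu)L^{N-1}+O(L^{N-1}).$$
Indeed, the second sum depends only on the labels in $P\triangle(P+k)$, so $U$ may be replaced by $u_\nu$. Up to $O(L^{N-1})$, it then counts with a sign the sites of $P$ in a slab of thickness $|k\cdot\nu|$. We also used $R^2L^{N-2}=L^{N-1}$.

Comparing the extreme values of $k\cdot\nu$ gives $H\ge R/4-C\ge R/8$. With $v_0=\operatorname{av}_y\chi_y(U)$, we obtain
$$\operatorname{av}_y\chi_{y+k}(U)=v_0+\frac{k\cdot\nu}H+O(1/R)\qquad(k\in I).\tag{17}$$

Each site lies in at most $\#I\le R^N/4+CR^{N-1}$ of the sets $y+I$. The energy of $U$ on $P+I$ is at most $T_L^\kappa(\omega^0)+CRL^{N-2}$. Hence
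$$H\operatorname{av}_y\sum_{k\in I}F^\kappa_{y+k}(\omega^0,U)\le\frac{R^N}4\,L^{1-N}T_L^\kappa(\omega^0)+CR^{N-1}.\tag{18}$$

### 4.3. Periodic media

We take $u_y=U(\cdot+y)$ for $y\in Y$. Fix $k\in I$. Let $p(t)\le\hat p(t)$ be the proportions of $y$ for which $w_k(u_y)>t$ and $\hat w_k(u_y)>t$, respectively.

If $y+k$ is $\rho$-regular, Lemma 4.2 gives $\hat w_k(u_y)\le Ce^{-c\rho}$. Applying (15) with $\rho=C\log(2/t)$, we get
$$\hat p(t)\le\frac CR\big(\ell+\log(2/t)\big)\qquad(0<t<1).$$
This bound is trivial when that value of $\rho$ exceeds $L$. Integrating in $t$ and using (17), we obtain (12).

Moreover, $w_k\le C\sum_{l\in I}2^{-\|k-l\|}e_l$, so $\int_0^1p\le CL^{N-1}/\#Y\le C/R$. Consequently
$$\operatorname{av}_{y,y'}\min\{w_k(u_y),\hat w_k(u_{y'})\}=\int_0^1p\,\hat p\le\frac{C\ell}R\int_0^1p+\frac CR\int_0^1\hat p(t)\log\frac2t\,dt\le\frac{C(1+\ell)}{R^2}.$$
Summing over $k$ gives (13). Now (14) and (18) yield (16).

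### 4.4. Random media

Here a translate of $U$ is adapted to the wrong medium. We keep only its coarse shape and minimize again. As in [15], the passage from one medium to another uses concentration and a count of coarse shapes. We prove (16) for all $\omega^0$ outside an event of probability at most $1/R$.

Consider the blocks $D_j=\mathbb Z^N\cap(rj+[0,r)^N)$, for $j\in J=B(0,\sqrt NR/r+3)$. Note that $\#J\le CR^{N-1}/\log R$.

A *pattern* is a map $\pi:J\to\{0,1,*\}$ that never takes the values $0$ and $1$ at adjacent indices. Let $n(\pi)$ be its number of stars. A state *fits* $\pi$ if it equals $\alpha_{\pi(j)}$ on $K_k$ whenever $k\in D_j$ and $\pi(j)\ne*$.

Any state can be made to fit $\pi$, by patching in $\alpha_{\pi(j)}$ at the sites adjacent to a site of an unstarred block $D_j$. Starting from the constant $\alpha_0$, we get a fitting state with $e_k\le C$. Hence Lemma 2.4 applies to
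$$\Phi(\omega,\pi)=\inf\Big\{\sum_{k\in I}F_k^\kappa(\omega,u):\ u\text{ fits }\pi\Big\}.$$

**Lemma 4.3.** *With probability at least $1-1/R$ in $\omega^0$, every $y\in P$ and every pattern $\pi$ satisfy*
$$\big(\mathbb E\,\Phi(\cdot,\pi)\big)^{1/2}\le\Phi(\tau_y\omega^0,\pi)^{1/2}+C\big((n(\pi)+1)\log R\big)^{1/2}.\tag{19}$$

**Proof.** We use Talagrand's inequality [20, Section 4.1]. In a finite product probability space, it states that
$$\mathbb P(\mathcal A)\,\mathbb P\big(d_T(\cdot,\mathcal A)\ge t\big)\le e^{-t^2/4},\qquad d_T(\omega,\mathcal A)=\sup_{\beta\ge0,\ \sum\beta_l^2\le1}\ \inf_{\omega'\in\mathcal A}\ \sum_l\beta_l\mathbf 1_{\{\omega_l\ne\omega'_l\}} .$$

Fix $\pi$ and let $X=(\Phi+1)^{1/2}$. Suppose $X(\omega)\le z$, and let $u$ be a $1$-minimizer for $\omega$. Testing with $u$ in another medium $\omega'$ gives
$$\Phi(\omega')\le z^2+\sum_l\beta_l\mathbf 1_{\{\omega_l\ne\omega_l'\}},\qquad\beta_l=\Lambda\sum_{k\in I\cap B(l,\Lambda)}e_k(u).$$
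By Lemma 2.4, $\sum\beta_l^2\le C\sum_{k\in I}e_k(u)\le Cz^2$. For $z,t\ge1$ we have $(z+t)^2-1-z^2\ge zt$. Therefore
$$\mathbb P(X\le z)\,\mathbb P(X\ge z+t)\le e^{-ct^2}.$$
So $X$ has Gaussian tails about its median. In particular, for $t\ge1$,
$$\mathbb P\big(\Phi^{1/2}\le(\mathbb E\Phi)^{1/2}-C\sqrt t\big)\le e^{-t}.$$

A pattern with $n$ stars is determined by their positions and by one value on each component of their complement. There are at most $3^Nn+1$ components, hence at most $R^{C(n+1)}$ such patterns. Since $\#P\le R^C$, a union bound with $t=C(n+1)\log R$ concludes the proof. $\square$

Fix $\omega^0$ satisfying (19). For $y\in Y$, let $\pi_y(j)$ be the label of $U$ at $y+rj$ if this site is $16r$-regular, and a star otherwise. By Lemma 4.2, $\pi_y$ is a pattern. By the same lemma, (2) and (3), making $U(\cdot+y)$ fit $\pi_y$ costs at most $CR^Ne^{-cr}\le1$. Thus
$$\Phi(\tau_y\omega^0,\pi_y)\le\sum_{k\in I}F^\kappa_{y+k}(\omega^0,U)+1 .\tag{20}$$

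For each $j$, the proportion of $y\in Y$ with $\pi_y(j)=*$ is at most $C\delta$, by (15). It follows that $\operatorname{av}_y(n(\pi_y)+1)\log R\le C\delta R^{N-1}$. We square (19), using
$$(x+x')^2\le(1+\sqrt\delta)\,x^2+2\delta^{-1/2}x'^2 .$$
With (18) and (20), this gives
$$H\operatorname{av}_y\mathbb E\,\Phi(\cdot,\pi_y)\le\frac{R^N}4\,L^{1-N}T_L^\kappa(\omega^0)+C\sqrt\delta\,R^N .\tag{21}$$

We now keep $Y$ and the patterns fixed, and consider an arbitrary medium $\omega$. Let $u_y$ be a $1$-minimizer of $\Phi(\omega,\pi_y)$. We check the assumptions of Proposition 4.1.

Let $\zeta_y(k)=1$ if the block containing $k$, or an adjacent block, is starred in $\pi_y$. Let $\zeta_y(k)=0$ otherwise. Then $\operatorname{av}_y\zeta_y(k)\le C\delta$. If $\zeta_y(k)=0$, we have
$$\chi_k(u_y)=\chi_{y+k}(U),\qquad\hat w_k(u_y)\le2^{-r}.$$
Together with (17), this gives (12).

Energies in any two media are comparable, by (H1). So (18) and (20) imply $\operatorname{av}_y\sum_{k\in I}w_k(u_y)\le CR^{N-1}$. Since
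$$\min\{w_k(u_y),\hat w_k(u_{y'})\}\le w_k(u_y)\,\zeta_{y'}(k)+2^{-r},$$
we also have (13). Proposition 4.1 yields
$$\int_{-R/8}^{R/8}T_R^\kappa(\tau_{z(t)}\omega)\,dt\le H\operatorname{av}_y\Phi(\omega,\pi_y)+C\sqrt\delta\,R^N .$$
Taking the expectation in $\omega$ and using (21), we obtain (16).

### 4.5. Proof of Theorem 2.2

The lower bound in (5) is Lemma 2.1. For the upper bound we may assume that $R$ is large. We average (16) over $\omega^0$, using Jensen's inequality. The exceptional event contributes at most $C/R$. Writing $\varepsilon(R)=\sqrt{r/R}$, we find
$$h_R^\kappa\le h_{R^2}^\kappa+C\varepsilon(R)+C\Big(\frac{h^\kappa_{R^2}-h_{R^2}}{\kappa R}\Big)^{1/2}.\tag{22}$$

Apply this at the scales $R^2,R^4,R^8,\dots$, bounding the last numerator by a constant. Summing, we get
$$h_{R^2}^\kappa\le h^\kappa+C\varepsilon(R)+\frac C{\sqrt\kappa\,R}\le h^\kappa+C\varepsilon(R)+\frac C{\kappa R}.$$

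Now return to (22). Its last term is at most $h^\kappa_{R^2}-h_{R^2}+C/(\kappa R)$, and $h_{R^2}\ge h-C/R^2$. Hence
$$h_R\le h_R^\kappa\le2h^\kappa_{R^2}-h+C\varepsilon(R)+\frac C{\kappa R}\le h+2(h^\kappa-h)+C\varepsilon(R)+\frac C{\kappa R}.$$
This is (5). If $M=2$, then $h^\kappa=h$, and the choice $\kappa=1$ gives (6). $\square$

**Remark 4.4.** The concentration argument of Lemma 4.3 also applies to $T_R^0$. It shows that $R^{1-N}T_R^0$ has Gaussian tails on the scale $R^{-(N-1)/2}$. So (6) holds for a single sample, with probability at least $1-1/R$.

## 5. An example: zigzag walls

We now show that the exponent $1/2$ cannot be improved. In the example, the wells are joined by two kinds of walls, and each kind prefers its own slope. A horizontal interface has to alternate between them. It pays for every fold, and also for flattening the folds at the boundary. This competition is familiar from the study of twinning [21].

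**Theorem 5.1.** *Let $N\ge3$. There is a continuous integrand $f(u,\xi)$ on $\mathbb R^2\times\mathbb R^{2\times N}$, uniformly convex in $\xi$ and comparable to $\min_\pm|u-(\pm1,0)|^2+|\xi|^2$, with the following property. For $\nu=\mathbf e_N$, $Q=(-\frac12,\frac12)^N$ and all large $R$,*
$$c\,R^{-1/2}\le h_R-h\le C\,R^{-1/2}.$$

**Proof.** Let $\alpha_0=(-1,0)$ and $\alpha_1=(1,0)$. Choose a smooth function $g$ that is positive on $(-1,1)$, equals $1$ on $[-\frac34,\frac34]$, and equals $1-|t|$ for $|t|\ge\frac78$. Let $A(u)$ be the matrix with rows
$$g(u_1)\mathbf e_N+u_2\mathbf e_1,\qquad g'(u_1)\big(u_2\mathbf e_N+g(u_1)\mathbf e_1\big).$$
With $\xi_{ij}$ standing for $\partial_ju_i$, set
$$D(u,\xi)=|\xi-A(u)|^2+\big(|u_2|-|g(u_1)|\big)^2+|g(u_1)|\,|\xi_{12}|,\qquad f=D+2g(u_1)\,\xi_{1N}.$$
Since $(\xi_{1N}-g)^2+2g\,\xi_{1N}=\xi_{1N}^2+g^2$, the integrand is comparable to $|\xi|^2+g(u_1)^2+u_2^2$. It has the stated properties, and the upper bound follows from Theorem 2.2.

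*Step 1: the surface tension.* Let $c_*=2\int_{-1}^1g$. Write $x=(x',x_N)$, and let $Q_R'$ be the base of $Q_R$. For a competitor $u$ put
$$\mathcal D(x')=\int_{-R/2}^{R/2}D(u,\nabla u)\,dx_N .$$
On almost every vertical line, $\int f\,dx_N=c_*+\mathcal D$. So the energy of $u$ is at least $c_*R^{N-1}+\int_{Q'_R}\mathcal D$, and $h\ge c_*$.

Let $\gamma'=g(\gamma)$ with $\gamma(0)=0$. Let $z$ be a smooth $\lambda$-periodic function, with $z'$ and $z''$ bounded independently of $\lambda$, such that $z'=\pm1$ outside two unit intervals per period. Consider
$$u_1=\gamma(x_N+z(x_1)),\qquad u_2=z'(x_1)\,g(u_1).$$
Then $D=0$ away from those intervals, and the energy per unit area is at most $c_*+C/\lambda$. Patching with $u_\nu$ near $\partial Q_R$ costs $o(R^{N-1})$ for fixed $\lambda$. Hence $h=c_*$.

It remains to prove that every competitor satisfies
$$\int_{Q_R'}\mathcal D\ge cR^{N-3/2}.\tag{23}$$

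*Step 2: the height and the type of the wall.* Let $\theta\ge0$ be smooth, supported in $(-\frac12,\frac12)$, with integral $1$. Let $\Theta$ be a primitive of $\theta$, and let $\bar u_2$ be the truncation of $u_2$ to $[-1,1]$. Define
$$Z(x')=\int\big(\Theta(u_1)-\Theta((u_\nu)_1)\big)\,dx_N,\qquad S(x')=\int\theta(u_1)\,\bar u_2\,dx_N .$$
Both functions belong to $H^1(Q_R')$, and $Z$ has zero trace. The datum $u_\nu$ depends only on $x_N$. So $|\partial_2Z|\le C\mathcal D$, and
$$\int_{Q'_R}|Z|\le CR\int_{Q'_R}\mathcal D .\tag{24}$$
The coercivity of $f$ also gives
$$|\partial_1Z|+|\partial_1S|\le C\int|g(u_1)|\,|\nabla u|\,dx_N\le C(1+\mathcal D).\tag{25}$$

Call $x'$ *good* if $\mathcal D(x')\le d_0$, where $d_0$ is a small constant. On the line above a good point, the set $\Sigma=\{|u_1|\le\frac34\}$ has length at most $C$, and
$$\int_\Sigma\Big[(\partial_Nu_1-1)^2+(\partial_Nu_2)^2+(\partial_1u_1-u_2)^2+(|u_2|-1)^2\Big]dx_N\le\mathcal D .$$
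In particular, the negative variation of $u_1$ on $\Sigma$ is less than $\frac14$.

Consider the smallest interval containing $\{|u_1|\le\frac12\}$. Across it $u_1$ goes from $-\frac12$ to $\frac12$, so the interval is contained in $\Sigma$. Its length is therefore $1+O(\sqrt{\mathcal D})$. On it, $u_2=\sigma+O(\sqrt{\mathcal D})$ for some sign $\sigma(x')$. Also
$$\int\theta(u_1)\,dx_N=\int\theta(u_1)\,\partial_Nu_1\,dx_N+O(\sqrt{\mathcal D})=1+O(\sqrt{\mathcal D}).$$
For $d_0$ small we conclude that, at almost every good point,
$$|S-\sigma|\le\tfrac14,\qquad|\partial_1Z-\sigma|\le\tfrac14 .\tag{26}$$

*Step 3: the lower bound.* Cut $Q_R'$ into segments parallel to $\mathbf e_1$, of a common length $\lambda\in[\sqrt R,2\sqrt R]$. On almost all of them, $Z$ and $S$ are absolutely continuous. Consider such a segment on which $\int\mathcal D\,dx_1\le d_1$.

If the constant $d_1$ is small, (25) shows that the integral of $1+|\partial_1Z|+|\partial_1S|$ over the points that are not good is less than $1$. By (26), $S$ cannot cross the interval $(-\frac34,\frac34)$. So $\sigma$ is the same at almost all good points of the segment. For $x_1<\tilde x_1$ on the segment we get
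$$\sigma\big(Z(\tilde x_1)-Z(x_1)\big)\ge\tfrac34(\tilde x_1-x_1)-1 .$$
Hence $\int|Z|\,dx_1\ge c\lambda^2$ there.

If such segments fill at least half of $Q_R'$, then $\int|Z|\ge c\lambda R^{N-1}$, and (24) gives $\int\mathcal D\ge c\lambda R^{N-2}$. Otherwise $\int\mathcal D\ge cR^{N-1}/\lambda$. In both cases (23) holds. $\square$

## 6. Perspectives and open problems

### 6.1. The exponent in random media

Periodic media satisfy (H2). So for two wells and $N\ge3$, the best exponent valid under (H1) and (H2) lies between $(N-1)/(2N)$ and $1/2$. We do not know its value. The loss in our proof comes from the thickness $r$ of the patterns, inside which two interfaces may be attracted by the same favorable region. In special models one can do better: in planar first-passage percolation, the exponent $1/2$ is known up to a logarithm [15].

### 6.2. More than two wells

Corollary 2.3 reduces the existence of an algebraic rate to a property of the wetting layer, and we have not proved that this property always holds. It would be useful to derive it from strict triangle inequalities between the surface tensions. Without such inequalities, foreign phases may appear at every scale, and we do not know whether the convergence can be slower than every power of $R$.

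### 6.3. Curved interfaces and dual sets

Our rates concern the planar cell formula. Theorem 3.1 is local, however, and it applies equally to the translates of a curved interface. It may therefore lead to a rate for the Γ-convergence itself, in the form of a quantitative version of the convergence of dual sets in [1, Theorem 2.5].
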